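\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\RL}{\mathcal{R}_\Lambda}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textit{On the equivalence of robustness, elicitability and consistency for risk measures scored on a random window}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Supervisors would like a risk measure to be stable under small changes in the data, to have a score that ranks competing forecasts, and to have a calibration test. Robustness, elicitability and consistency are different properties when a forecast is compared with one observation. We show that they coincide when it is compared with a suitable random number $N$ of i.i.d.\ observations. On any class of distributions, a real functional is weakly continuous if and only if it has a bounded, continuous, order-sensitive score, and if and only if it has a bounded, continuous, oriented calibration function. For monotone cash-additive risk measures that are finite on all distributions, boundedness is the only requirement needed. We also determine how long the window must be. If $N$ is independent of the data, every weakly continuous functional is elicitable by a bounded score exactly when $\sum_n n^{-3/2}\sqrt{-\log \PP(N\ge n)}<\infty$. For the Lambda value at risk with a continuous $\Lambda$ that increases somewhere, this condition is necessary and sufficient for elicitability by a bounded score on the set of its continuity points, and stopping rules that look at the data do no better. Expected shortfall becomes elicitable, with no auxiliary forecast, on every uniformly integrable class.
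\end{abstract}

\noindent\textit{JEL Classification}: C13, D81, G17

\section{Introduction}

The choice of a regulatory risk measure depends on what can be done with it statistically. Three requirements have shaped the discussion. \emph{Robustness} asks that the estimated risk react little to a small change in the distribution of the data \citep{Hampel,CDS}. \emph{Elicitability} asks for a score whose expectation is minimized by the correct forecast \citep{Osband,Gneiting}. \emph{Consistency}, or calibration, asks for a statistic whose long-run average vanishes when the forecasts are correct \citep{Davis}.

\citet{BPR} examined the three requirements for the Lambda value at risk of \citet{FMP},
\[
\Lambda VaR(F)=-\inf\{x\in\R : F(x)>\Lambda(x)\},
\]
in which the confidence level $\Lambda$ depends on the size of the loss. They obtained each property under its own conditions. For increasing $\Lambda$, their score works for distributions that cross $\Lambda$ once, and they asked whether a different score could cover more. The most recent results, due to \citet{BL}, allow any measurable $\Lambda$ but still require a single crossing.

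The difficulty is a general one. An elicitable functional has convex level sets \citep{Osband}, and robustness has nothing to do with convexity. The mean is elicitable and not robust. The range value at risk is robust and not elicitable, and is usually scored together with two quantiles \citep{FZ21}. Expected shortfall ($ES$) is scored together with one \citep{FZ16}. \citet{CFMW} showed that a score using a fixed number of independent observations can overcome the lack of convexity, as happens for the variance. They also found smooth functionals that no fixed number of observations can elicit, under their smoothness conventions.

In this article the number $N$ of observations is random. We call it the \emph{window}. Our first result is that, on a suitable window, the three requirements become one (Theorem~\ref{thm:main}). A real functional on an arbitrary class of distributions is weakly continuous if and only if it has a bounded continuous score that prefers forecasts closer to the truth on either side. The same functionals have a bounded continuous calibration function whose expectation has the sign of the forecast error. For monotone cash-additive risk measures that are finite on all distributions, any bounded strictly consistent score on any window already forces robustness.

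Our second result gives the exact price. A window drawn independently of the data serves all robust functionals if and only if
\begin{equation}\label{eq:intro}
\sum_{n\ge1}\frac{1}{n^{3/2}}\sqrt{\log\frac1{\PP(N\ge n)}}<\infty .
\end{equation}
A tail $\exp(-n/\log^\beta n)$ is therefore enough when $\beta>2$ and not when $\beta\le2$. The threshold is attained by $\Lambda VaR$ itself. If $\Lambda$ is continuous and increases somewhere, $\Lambda VaR$ is elicitable by a bounded score on the whole set of its continuity points exactly when \eqref{eq:intro} holds, and this set cannot be enlarged. The lower bound assumes nothing about the score beyond boundedness, and it covers stopping rules that depend on the data (Theorem~\ref{thm:sharp}). For $ES$ on distributions in $[0,1]$ the threshold is the same, among scores with a bounded derivative in the forecast.

Finally, we apply the calibration function to an arbitrary data process, as \citet{Davis} does. The error is controlled by the drift of the conditional distribution inside a window (Theorem~\ref{thm:davis}). Some restriction of this kind is unavoidable, and all the results above concern i.i.d.\ observations within the window.

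The closest mathematical work is on Bernoulli factories, which use tosses of a $p$-coin to simulate an $f(p)$-coin. \citet{KO} proved that continuity of $f$ is the essential condition, and a version of our equivalence with no control on $N$ could be built on their theorem. \citet{NP} showed that exponential tails for the number of tosses correspond to analytic $f$. \citet{HNP} matched polynomial tails with H\"older classes; see also \citet{Taylor}. Condition \eqref{eq:intro} lies between these two regimes, at the border of quasi-analyticity. To our knowledge, neither this condition nor the equivalence with robustness has appeared before.

Section~\ref{sec:not} fixes the terminology. Section~\ref{sec:rob} derives robustness from the other two properties, and Section~\ref{sec:eli} proves the converse. The length of the window is studied in Section~\ref{sec:len} and consistency in Section~\ref{sec:con}.

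\section{Notations and definitions}\label{sec:not}

We write $\D$ for the set of distribution functions on $\R$, identified with probability measures, and $\delta_y$ for the point mass at $y$. Topological terms refer to weak convergence unless we say otherwise. The total variation distance is $\|F-G\|:=\sup_B|F(B)-G(B)|$.

Distributions describe profits and losses. A law-invariant risk measure $\rho$ on a class $\M\subseteq\D$ is represented by the functional $T:=-\rho:\M\to\R$. The class $\M$ need not be convex. We call $T$ \emph{monotone} if $F\ge G$ implies $T(F)\le T(G)$. With $F^m(x):=F(x-m)$, we call $T$ \emph{cash-additive} if $T(F^m)=T(F)+m$.

Throughout, $\Lambda:\R\to[\lambda^m,\lambda^M]$ is continuous, with $0<\lambda^m\le\lambda^M<1$. It need not be monotone. We put
\[
T_\Lambda(F):=\inf\{x: F(x)>\Lambda(x)\},\qquad T^-_\Lambda(F):=\inf\{x: F(x)\ge\Lambda(x)\},
\]
so that $\Lambda VaR=-T_\Lambda$. Both values are finite, and the second infimum is attained by right-continuity. For $\lambda\in(0,1)$ and integrable $F$, the functional of $ES$ is
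\begin{equation}\label{eq:ES}
T_{ES}(F):=\frac1\lambda\int_0^\lambda F^{-1}(s)\,ds=\max_{z\in\R}\psi_F(z),\qquad \psi_F(z):=z-\frac1\lambda\int(z-y)^+dF(y).
\end{equation}
The maximum is attained at every $\lambda$-quantile of $F$ \citep{RU}.

Under $\PP_F$, let $Y_1,Y_2,\dots$ be independent with distribution $F$, and let $U$ be an independent uniform variable.

\begin{definition}
A \emph{window} is a stopping time $N\ge1$ of the filtration $\sigma(U,Y_1,\dots,Y_n)$, finite $\PP_F$-a.s.\ for every $F$ in the class $\M$ under consideration. Its \emph{tail} on $\M$ is $\tau(n):=\sup_{F\in\M}\PP_F(N\ge n)$. The window is \emph{independent} if it is a function of $U$ alone.

A \emph{statistic on $N$} is a variable $Z=z_N(U,Y_1,\dots,Y_N)$ with Borel functions $z_n$, and $Z=0$ on $\{N=\infty\}$. It is \emph{continuous} if $N$ is independent and each $z_n$ is a continuous function of $(y_1,\dots,y_n)$ alone.
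\end{definition}

Scores and calibration functions are families $S=(S(x))_{x\in\R}$ of statistics on one window, indexed by the forecast $x$. We write $\bar S(x,F):=\E_F[S(x)]$. A family is \emph{bounded} if each $S(x)$ is bounded. It is \emph{continuous} if each $S(x)$ is continuous and the functions defining it are jointly continuous in $(x,y_1,\dots,y_n)$.

\begin{definition}
Let $T:\M\to\R$, and let the following conditions hold for every $F\in\M$.
\begin{itemize}
\item[a)] A score $S$ is \emph{strictly consistent} if $T(F)$ is the unique minimizer of $\bar S(\cdot,F)$. We then say that $T$ is \emph{elicitable} on the window. The score is \emph{order-sensitive} if $\bar S(\cdot,F)$ is strictly decreasing on $(-\infty,T(F)]$ and strictly increasing on $[T(F),\infty)$.
\item[b)] A family $l$ is a \emph{calibration function} if $\bar l(x,F)=0$ exactly when $x=T(F)$. It is \emph{oriented} if $\bar l(x,F)$ has the sign of $x-T(F)$.
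\end{itemize}
\end{definition}

For $N\equiv1$ these are the usual notions. Order sensitivity is the accuracy-rewarding property of \citet{LPS}, and b) describes the strict identification functions of the literature \citep{Steinwart}.

\begin{definition}
A non-increasing sequence $\tau(n)\in[0,1]$ is \emph{admissible} if
\[
\sum_{n\ge1}n^{-3/2}\sqrt{\omega(n)}<\infty,\qquad\text{where }\omega(n):=\log\frac1{\tau(n)}\in[0,\infty].
\]
An independent window is admissible if its tail is.
\end{definition}

Since $\omega$ is non-decreasing, grouping the terms in dyadic blocks shows that admissibility is equivalent to
\begin{equation}\label{eq:dyadic}
\sum_{k\ge0}\varepsilon_k<\infty,\qquad \varepsilon_k:=\sqrt{\omega(2^k)/2^k}.
\end{equation}
Bounded and geometric windows are not admissible. A window with tail $\exp(-n/\log^\beta n)$ for large $n$ is admissible if and only if $\beta>2$.

We shall often use the following bounds. For a statistic with $|Z|\le K$ and any $n\ge1$,
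\begin{equation}\label{eq:TV}
\begin{split}
|\PP_F(N\ge n)-\PP_G(N\ge n)|&\le n\|F-G\|,\\
|\E_FZ-\E_GZ|&\le 2K\big(\PP_F(N>n)+n\|F-G\|\big).
\end{split}
\end{equation}
To see this, use the same $U$ for both samples and couple them so that their first $n$ terms agree with probability at least $1-n\|F-G\|$. In particular, $G\mapsto\E_GZ$ is continuous in total variation at every $F$ under which $N$ is a.s.\ finite.

\section{Robustness}\label{sec:rob}

The theorem of \citet{Hampel} links the qualitative robustness of the historical estimator to the weak continuity of the functional. Continuity at $F$ implies robustness at $F$, and the converse holds when the estimator converges to the true value near $F$. \citet{CDS} and \citet{KSZ} discuss this result for risk measures. We work directly with the continuity property.

\begin{definition}
A functional $T:\M\to\R$ is \emph{robust} on $\M$ if it is continuous on $\M$ for weak convergence, or equivalently for the L\'evy metric.
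\end{definition}

For $\Lambda VaR$ the relevant class is
\[
\RL:=\{F\in\D : T^-_\Lambda(F)=T_\Lambda(F)\}.
\]
It contains the classes on which \citet{BPR} prove robustness and elicitability. It puts no restriction on $F$ after the first crossing. The semicontinuity in the next lemma is known \citep[Section 5]{BL}, and we include the short proof.

\begin{lemma}\label{lem:RL}
On $\D$, the functional $T_\Lambda$ is upper semicontinuous and $T_\Lambda^-$ is lower semicontinuous. For $F\in\D$ and $0<\eta<1$, the distribution $F_\eta:=(1-\eta)F+\eta\delta_{T^-_\Lambda(F)}$ belongs to $\RL$, and $T_\Lambda(F_\eta)=T^-_\Lambda(F)$. Hence $\RL$ is the set of continuity points of $T_\Lambda$, and it is dense in $\D$ in total variation.
\end{lemma}

\begin{proof}
Let $F_n\to F$. If $T_\Lambda(F)<q$, then $F(t)>\Lambda(t)$ at some $t<q$. By right-continuity we may take $t$ to be a continuity point of $F$. Thus $T_\Lambda(F_n)<q$ for large $n$.

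Suppose next that $t_n:=T_\Lambda^-(F_n)\le q$ for all $n$. Since $F_n(t_n)\ge\lambda^m$, tightness bounds $t_n$ from below, and a subsequence converges to some $t\le q$. Along it, $F(t)\ge\limsup F_n(t_n)\ge\Lambda(t)$. Thus $T^-_\Lambda(F)\le q$.

Finally, let $t=T_\Lambda^-(F)$. We have $F_\eta<\Lambda$ on $(-\infty,t)$ and $F_\eta(t)\ge(1-\eta)\Lambda(t)+\eta>\Lambda(t)$. The remaining statements follow.
\end{proof}

We now show that bounded scores and calibration functions exist only for robust functionals. The first version holds on every class.

\begin{proposition}\label{prop:easy}
If $T:\M\to\R$ has a bounded continuous score that is order-sensitive, or a bounded continuous calibration function that is oriented, then $T$ is robust on $\M$.
\end{proposition}

\begin{proof}
For a bounded continuous statistic, $\E_FZ=\sum_n\PP(N=n)\int z_n\,dF^{\otimes n}$ is weakly continuous in $F$. Let $F\in\M$, $x=T(F)$ and $\varepsilon>0$. The inequalities $\bar S(x,G)<\bar S(x\pm\varepsilon,G)$ hold at $G=F$, hence for all $G$ near $F$. For such $G\in\M$, order sensitivity gives $|T(G)-x|<\varepsilon$. For a calibration function, argue in the same way with $\bar l(x-\varepsilon,G)<0<\bar l(x+\varepsilon,G)$.
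\end{proof}

For the usual risk measures the regularity assumptions can be removed. The reason is that a closedness condition takes the place of Osband's convexity condition.

\begin{lemma}\label{lem:closed}
Suppose that $T:\M\to\R$ has, on some window, a bounded strictly consistent score or a bounded calibration function. If $F_n,F\in\M$, $\|F_n-F\|\to0$ and $T(F_n)=c$ for all $n$, then $T(F)=c$.
\end{lemma}

\begin{proof}
By \eqref{eq:TV} we can pass to the limit in $\bar S(c,F_n)\le\bar S(T(F),F_n)$, or in $\bar l(c,F_n)=0$.
\end{proof}

\begin{proposition}\label{prop:monotone}
Let $T:\D\to\R$ be monotone. Assume that, for every $F$, the map $m\mapsto T(F^m)$ is continuous and onto $\R$; this holds if $T$ is cash-additive. If $T$ has, on some window, a bounded strictly consistent score or a bounded calibration function, then $T$ is robust on $\D$.
\end{proposition}

\begin{proof}
We first show that $T(F_n)\to T(F)$ when $F$ has a density and $\|F_n-F\|\to0$. Suppose that $T(F_n)>c>T(F)$ along a subsequence. By tightness, $G:=\inf_nF_n$ is a distribution function. Choose $m_0<0$ with $T(G^{m_0})<c$. Then $T(F_n^{m_0})<c<T(F_n)$, so $T(F_n^{m_n})=c$ for some $m_n\in[m_0,0]$. Along a further subsequence, $m_n\to m\le0$. Since $F$ has a density,
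\[
\|F_n^{m_n}-F^m\|\le\|F_n-F\|+\|F^{m_n}-F^m\|\to0 .
\]
Lemma~\ref{lem:closed} gives $T(F^m)=c>T(F)$, against monotonicity. The case $T(F_n)<c<T(F)$ is symmetric, with $G$ the right-continuous version of $\sup_nF_n$.

Now let $F_n\to F$ weakly, with $F$ arbitrary. Let $V$ be the uniform distribution on $[0,\eta]$. The densities $(F_n(t)-F_n(t-\eta))/\eta$ of $F_n*V$ converge a.e.\ to that of $F*V$. By Scheff\'e's lemma, $\|F_n*V-F*V\|\to0$. The first part and monotonicity yield
\[
\limsup_nT(F_n)\le\lim_nT(F_n*V)=T(F*V)\le T(F^\eta).
\]
Letting $\eta\downarrow0$ gives $\limsup_n T(F_n)\le T(F)$. The uniform distribution on $[-\eta,0]$ gives the bound for the lower limit.
\end{proof}

\begin{example}\label{ex:limits}
Lemma~\ref{lem:closed} marks the limits of what bounded scores can do on any window.
\begin{itemize}
\item[a)] $T_\Lambda$ is not elicitable by a bounded score on any class that strictly contains $\RL$. If $F\notin\RL$, the distributions $F_\eta$ of Lemma~\ref{lem:RL} tend to $F$ in total variation and have the constant value $T_\Lambda^-(F)\ne T_\Lambda(F)$.
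\item[b)] $T_{ES}$ is not elicitable by a bounded score on the class of all integrable distributions. For $n\ge1/\lambda$, the distributions $(1-\frac1n)\delta_0+\frac1n\delta_{-n}$ have the value $-1/\lambda$, and they tend to $\delta_0$ in total variation.
\end{itemize}
\end{example}

\section{Elicitability}\label{sec:eli}

With one observation, elicitability is a strong geometric restriction. Under continuity and non-degeneracy conditions it amounts to the convexity of the level sets \citep{LPS,Steinwart}. On an admissible window only the continuity remains.

\begin{theorem}\label{thm:main}
Let $N$ be an admissible independent window, $\M\subseteq\D$ and $T:\M\to\R$. The following are equivalent:
\begin{itemize}
\item[i)] $T$ is robust on $\M$;
\item[ii)] $T$ has a bounded, continuous, order-sensitive score on $N$;
\item[iii)] $T$ has a bounded, continuous, oriented calibration function on $N$.
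\end{itemize}
If $\M=\D$ and $T$ is monotone and cash-additive, they are also equivalent to:
\begin{itemize}
\item[iv)] $T$ has a bounded strictly consistent score, or a bounded calibration function, on some window.
\end{itemize}
\end{theorem}

We prepare the proof with two lemmas. Fix the window $N$, and let $\omega(n)=-\log\PP(N\ge n)$ for $n\ge0$. Denote by $\mathcal A$ the set of maps $F\mapsto\E_FZ$ on $\D$, where $Z$ is a bounded continuous statistic on $N$.

Suppose that $h_n:\R^n\to\R$, $n\ge0$, are bounded continuous functions with
\begin{equation}\label{eq:norm}
\sum_{n\ge0}e^{\omega(n)}\|h_n\|_\infty<\infty .
\end{equation}
Then the map $F\mapsto\sum_n\int h_n\,dF^{\otimes n}$ belongs to $\mathcal A$, because it is the expectation of
\begin{equation}\label{eq:roulette}
Z=\sum_{n=0}^N\frac{h_n(Y_1,\dots,Y_n)}{\PP(N\ge n)} .
\end{equation}
This is the random truncation used in unbiased simulation \citep{RG}.

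The first lemma finds bump functions in $\mathcal A$. It combines two known devices: the infinite convolution behind the Denjoy--Carleman theorem \citep[Section 1.3]{Hormander}, and the Poisson estimator of an exponential \citep{BPRF}, which we apply at imaginary arguments.

\begin{lemma}\label{lem:bump}
There are arbitrarily small $r>0$ with the following property. For every continuous $h:\R^2\to[-1,1]$ there is $g\in\mathcal A$ such that $g\ge0$ and
\[
g(F)>0\iff|H(F)|<r,\qquad\text{where }H(F):=\iint h\,dF\,dF .
\]
\end{lemma}

\begin{proof}
We begin by regularizing the sequence in \eqref{eq:dyadic}. With $\theta=9/10$, put
\[
d_k:=3\sum_{j\ge0}\theta^{|k-j|}\varepsilon_{j+3},\qquad \xi_k:=2^kd_k,\qquad w_k:=2^kd_k^2 .
\]
The $d_k$ are summable. They are positive, since $N$ is finite and so $\omega(n)\to\infty$. Moreover $\theta\le d_{k+1}/d_k\le1/\theta$ and $d_k\ge3\varepsilon_{k+3}$. Therefore
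\begin{equation}\label{eq:reg}
\xi_{k+1}\ge1.8\,\xi_k,\qquad 1.6\,w_k\le w_{k+1}\le2.5\,w_k,\qquad \omega(2^{k+3})\le w_k .
\end{equation}
From $\varepsilon_k\to0$ we get $\omega(n)/n\to0$. Fix any $K$ so large that $d_k^2\le1/2$ for $k\ge K$, and $\omega(2j)\le j/4$ for $j\ge2^K$.

\smallskip
\emph{The cost of one frequency.} Let $k\ge K$, $\nu=2^k$ and $|\xi|\le\xi_k$. Write $\pi_j=e^{-\nu}\nu^j/j!$ and
\[
e_j^{\xi}(y_1,\dots,y_{2j}):=\pi_j\prod_{s=1}^j\Big(1+\frac{i\xi}{\nu}h(y_{2s-1},y_{2s})\Big),\qquad j\ge0.
\]
By independence,
\begin{equation}\label{eq:poisson}
\sum_{j\ge0}\int e_j^\xi\,dF^{\otimes2j}=\sum_{j\ge0}\pi_j\Big(1+\frac{i\xi H(F)}\nu\Big)^j=e^{i\xi H(F)} .
\end{equation}
Since $h$ is real, each factor has modulus at most $(1+d_k^2)^{1/2}$. Hence $\|e^\xi_j\|_\infty\le\pi_je^{jd_k^2/2}$. For $j\le4\nu$, \eqref{eq:reg} gives $\omega(2j)+jd_k^2/2\le3w_k$. For $j>4\nu$ this sum is at most $j/2$, and
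\[
\sum_{j>4\nu}\pi_je^{j/2}\le2^{-4\nu}\sum_{j\ge0}\pi_j(2\sqrt e)^j=e^{\nu(2\sqrt e-1-4\log2)}\le1 .
\]
Consequently,
\begin{equation}\label{eq:cost}
\sum_{j\ge0}e^{\omega(2j)}\|e_j^\xi\|_\infty\le2e^{3w_k}.
\end{equation}
From now on, $e_j^\xi$ is defined for every $\xi\in\R$ by using the smallest $k\ge K$ with $|\xi|\le\xi_k$.

\smallskip
\emph{The bump.} For each $k\ge K$, take $m_k:=\lceil4w_{k+1}\rceil$ uniform variables on $[-a_k,a_k]$, where $a_k:=e/\xi_k$. Take them all independent, and let $W$ be their sum. By \eqref{eq:reg},
\[
r:=\sum_{k\ge K}m_ka_k\le e\sum_{k\ge K}\Big(10d_k+\frac1{\xi_k}\Big)<\infty ,
\]
and $r\to0$ as $K\to\infty$. The support of $W$ is $[-r,r]$. Its characteristic function $\chi$ is real and even. For $k\ge K$ and $|\xi|\ge\xi_k$ it satisfies
\[
|\chi(\xi)|\le(a_k|\xi|)^{-m_k}\le e^{-4w_{k+1}} .
\]
Together with \eqref{eq:cost}, this gives
\begin{equation}\label{eq:total}
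\int_\R|\chi(\xi)|\sum_{j\ge0}e^{\omega(2j)}\|e_j^\xi\|_\infty\,d\xi\le4\xi_Ke^{3w_K}+4\sum_{k\ge K}\xi_{k+1}e^{-w_{k+1}}<\infty .
\end{equation}
The last series converges because $\xi_k\le2^k$ and $w_k$ grows geometrically. The same bounds show that $\chi$ is integrable, so $W$ has the continuous density
\[
b(v)=\frac1{2\pi}\int_\R\chi(\xi)e^{i\xi v}\,d\xi .
\]
It vanishes for $|v|\ge r$. It is positive for $|v|<r$. Indeed, removing one uniform variable on $[-a_K,a_K]$ from $W$ leaves an atomless variable $W'$ with support $[-r+a_K,r-a_K]$, and $b(v)=\PP(|v-W'|<a_K)/(2a_K)$.

\smallskip
Finally, set $h_{2j}:=\frac1{2\pi}\operatorname{Re}\int\chi(\xi)e_j^\xi\,d\xi$ and $h_{2j+1}:=0$. By \eqref{eq:total} and dominated convergence, these functions are continuous and satisfy \eqref{eq:norm}. By \eqref{eq:poisson} and Fubini's theorem, $\sum_n\int h_n\,dF^{\otimes n}=b(H(F))$. So $g:=b\circ H$ has the required properties.
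\end{proof}

\begin{lemma}\label{lem:open}
For every open set $O\subseteq\D$ there is a continuous statistic $Z$ on $N$ such that $|Z|\le1$, $\E_FZ>0$ for $F\in O$, and $\E_FZ=0$ for $F\notin O$.
\end{lemma}

\begin{proof}
Let $\mu$ be the standard normal distribution. The metric $D(F,G):=(\int(F-G)^2d\mu)^{1/2}$ induces weak convergence. Indeed, weak convergence implies convergence a.e., and convergence in $D$ implies convergence a.e.\ along subsequences.

For $G\in\D$, the function
\[
h(y,y'):=\int\big(\one_{\{y\le t\}}-G(t)\big)\big(\one_{\{y'\le t\}}-G(t)\big)\,d\mu(t)
\]
is continuous and bounded by $1$, and $H(F)=D(F,G)^2$. Lemma~\ref{lem:bump}, after rescaling, proves the claim for arbitrarily small open balls around any $G$. Since $\D$ is separable, a non-empty open set is a countable union of such balls. If $Z_1,Z_2,\dots$ are their statistics, take $Z=\sum_j2^{-j}Z_j$. For the empty set take $Z=0$.
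\end{proof}

We now build the score as a mixture over thresholds, in the manner of \citet{EGJK}. It costs nothing to allow interval-valued functionals.

\begin{proposition}\label{prop:interval}
Let $N$ be an admissible independent window. Let $T^-\le T^+$ be real functionals on $\M$, with $T^-$ lower semicontinuous and $T^+$ upper semicontinuous. There is a continuous score $S$ on $N$, with a continuous derivative $l=\partial_xS$, such that $|S|\le1$, $|l|\le1$ and, for all $F\in\M$,
\[
\begin{array}{ll}
\bar l(x,F)<0&\text{if }x<T^-(F),\\[2pt]
\bar l(x,F)=\bar S(x,F)=0\quad&\text{if }T^-(F)\le x\le T^+(F),\\[2pt]
\bar l(x,F)>0&\text{if }x>T^+(F).
\end{array}
\]
\end{proposition}

\begin{proof}
Let $(q_j)_{j\ge1}$ enumerate the rationals. The sets $\{T^+<q_j\}$ and $\{T^->q_j\}$ are the traces on $\M$ of open subsets of $\D$. Let $A_j$ and $B_j$ be the statistics that Lemma~\ref{lem:open} gives for these open sets.

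Put $\varphi(v):=v^2/(1+v^2)$ for $v>0$, and $\varphi(v):=0$ for $v\le0$. The functions $\varphi$ and $\varphi'$ are continuous, take values in $[0,1]$, and are positive exactly on $(0,\infty)$. Define
\[
S(x):=\sum_{j\ge1}2^{-j}\big(\varphi(x-q_j)A_j+\varphi(q_j-x)B_j\big).
\]
The series and its derivative converge uniformly. Both are bounded by $1$, since for each $j$ at most one of the two terms is non-zero.

Let $F\in\M$. In $\bar S(x,F)$ and in $\bar l(x,F)$, the term with $A_j$ is non-zero exactly when $T^+(F)<q_j<x$. It is then positive in both. The term with $B_j$ is non-zero exactly when $x<q_j<T^-(F)$. It is then positive in $\bar S$ and negative in $\bar l$. The three statements follow from the density of the rationals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If i) holds, apply Proposition~\ref{prop:interval} with $T^-=T^+=T$. Since $\partial_x\bar S=\bar l$, we obtain ii) and iii). Each of these implies i) by Proposition~\ref{prop:easy}, and each trivially implies iv). Under the additional assumptions, iv) implies i) by Proposition~\ref{prop:monotone}.
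\end{proof}

\begin{corollary}\label{cor:examples}
On every admissible independent window, each of the following has a bounded strictly consistent score and a bounded calibration function, with no auxiliary forecast:
\begin{itemize}
\item[a)] $\Lambda VaR$ on $\RL$;
\item[b)] the range value at risk $-\frac1{\beta-\alpha}\int_\alpha^\beta F^{-1}(s)\,ds$, with $0<\alpha<\beta<1$, on $\D$;
\item[c)] $ES$ on every uniformly integrable class.
\end{itemize}
In a), the score can be chosen so that its set of minimizers is $[T_\Lambda^-(F),T_\Lambda(F)]$ for every $F\in\D$.
\end{corollary}

\begin{proof}
For a), use Lemma~\ref{lem:RL} and Proposition~\ref{prop:interval}. If $F_n\to F$, then $F_n^{-1}\to F^{-1}$ a.e. The quantile functions are uniformly bounded on $[\alpha,\beta]$ by tightness, and in c) they are uniformly integrable on $(0,1)$. So the functionals in b) and c) are robust.
\end{proof}

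\begin{remark}
The expected score of a correct forecast is $0$ whatever $F$ is, and that of a wrong forecast is positive. The same score can therefore compare two forecasters and test a single one. Adding the scores of the components, we also see that every robust vector-valued functional is elicitable on an admissible independent window.
\end{remark}

\section{The length of the window}\label{sec:len}

If $\Lambda$ is non-increasing, one observation is enough for $\Lambda VaR$ \citep{BB,BPR}. A bounded version of the known score is $\int_0^x(\one_{\{y\le t\}}-\Lambda(t))\,d\mu(t)$, with $\mu$ the standard normal distribution. Its expectation is minimized on $[T^-_\Lambda(F),T_\Lambda(F)]$ because $F-\Lambda$ is non-decreasing. We now show that every other continuous $\Lambda$ needs a window as long as the one that serves all robust functionals. We write $\D[0,1]$ for the distributions supported in $[0,1]$.

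\begin{theorem}\label{thm:sharp}
Let $N$ be a window, possibly depending on the data.
\begin{itemize}
\item[a)] Suppose that $\Lambda(a)<\Lambda(x)$ for some $a<x$. If $T_\Lambda$, on the class $\RL$, has a bounded strictly consistent score on $N$, then the tail of $N$ on $\RL$ is admissible.
\item[b)] Suppose that $T_{ES}$, on the class $\D[0,1]$, has on $N$ either a bounded calibration function, or a bounded strictly consistent score that is differentiable in the forecast with a uniformly bounded derivative. Then the tail of $N$ on $\D[0,1]$ is admissible.
\end{itemize}
\end{theorem}

The proof rests on a continuation principle. It is an analogue, for sampling with a stopping rule, of Beurling's theorem on quasi-analyticity and rates of approximation \citep[Chapter VII]{Koosis}. No regularity of the tail is needed.

\begin{lemma}\label{lem:qa}
Let $F_p:=(1-p)F+pG$ for $p\in[0,1]$. Assume that $\PP_{F_p}(N\ge n)\le\tau(n)$ for all $p$ and $n$, where $\tau$ is non-increasing and not admissible. Let $Z$ be a bounded statistic on $N$. If $f(p):=\E_{F_p}Z$ vanishes on an interval of positive length, then it vanishes on $[0,1]$.
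\end{lemma}

\begin{proof}
We may assume $|Z|\le1$. In this proof, put $\omega(n):=\min\{\log(1/\tau(n)),n\}$ and define $\varepsilon_k$ from it as in \eqref{eq:dyadic}. We still have $\sum_k\varepsilon_k=\infty$: either the truncation affects only finitely many terms, or $\varepsilon_k=1$ infinitely often. In particular $\omega(n)\to\infty$.

Let $f_n(p):=\E_{F_p}[Z\one_{\{N\le n\}}]$. Then $|f-f_n|\le e^{-\omega(n)}$ on $[0,1]$. Expanding the product measure $F_p^{\otimes n}$ gives
\[
f_n(p)=\sum_{j=0}^nc_j\binom njp^j(1-p)^{n-j},\qquad|c_j|\le1 .
\]
In particular $f$ is continuous. Let $\eta>0$, and let $z=p+iy$ with $\eta\le p\le1-\eta$. Using $|z|\le p+y^2/(2\eta)$ and the same bound for $1-z$, we obtain
\begin{equation}\label{eq:growth}
|f_n(z)|\le(|z|+|1-z|)^n\le e^{ny^2/\eta}.
\end{equation}

Suppose that $f=0$ on $[\alpha,\beta]$, with $0<\alpha<\beta<1$. By symmetry and continuity, it suffices to prove $f(\gamma)=0$ for a given $\gamma\in(\beta,1)$. Fix $\eta>0$ with $2\eta\le\min\{\alpha,1-\gamma\}$. Fix $\kappa>0$ with $\kappa\le\min\{\eta,\beta-\alpha\}$ and $\kappa^2/\eta\le1/10$.

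\smallskip
\emph{One step to the right.} Let $n=2^k$ satisfy $\omega(n)\ge25$, and let $p\in[\beta,\gamma]$. We claim that
\begin{equation}\label{eq:step}
|f|\le e^{-\omega(n)}\text{ on }[\alpha,p]\quad\Longrightarrow\quad|f|\le e^{-\omega(n)/20}\text{ on }[\alpha,p+\kappa\varepsilon_k/2].
\end{equation}
Consider the disc of centre $p$ and radius $R:=\kappa\varepsilon_k\le\kappa$. On this disc, \eqref{eq:growth} gives $|f_n|\le e^{\omega(n)/10}$. On the slit $[p-R,p]\subseteq[\alpha,p]$ we have $|f_n|\le2e^{-\omega(n)}$. In the slit disc, the harmonic measure of the slit at the point $p+vR$ equals $1-\frac4\pi\arctan\sqrt v$, as one sees by mapping to a half-disc with the square root. It exceeds $1/5$ for $0<v\le1/2$. The two-constants theorem \citep[Section 4.3]{Ransford} gives, on $[p,p+R/2]$,
\[
|f_n|\le\big(2e^{-\omega(n)}\big)^{1/5}\big(e^{\omega(n)/10}\big)^{4/5}\le2e^{-\omega(n)/10}.
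\]
There, $|f|\le3e^{-\omega(n)/10}\le e^{-\omega(n)/20}$, which proves \eqref{eq:step}.

\smallskip
\emph{The choice of scales.} For $j\ge0$, let $I_j:=\{k:20^j\le\omega(2^k)<20^{j+1}\}$. If $I_j$ is non-empty and $k(j)$ is its least element, then
\[
\sum_{k\in I_j}\varepsilon_k\le\sqrt{20}\,\varepsilon_{k(j)}\sum_{s\ge0}2^{-s/2}.
\]
So $\sum_j\varepsilon_{k(j)}$ diverges, and it also diverges over the even $j$ or over the odd $j$. We thus find $k_1<k_2<\cdots$ with
\[
\omega(2^{k_{s+1}})\ge20\,\omega(2^{k_s}),\qquad\sum_s\varepsilon_{k_s}=\infty .
\]

\smallskip
\emph{Iteration.} Take any $s_0$ with $\omega(2^{k_{s_0}})\ge25$. Choose $s_1\ge s_0$ such that $\frac\kappa2\sum_{s=s_0}^{s_1}\varepsilon_{k_s}\ge\gamma-\beta$. Starting from $p=\beta$, apply \eqref{eq:step} with $k=k_{s_1}$, then with $k=k_{s_1-1}$, and so on, until the interval reaches $\gamma$. The conclusion of each step implies the hypothesis of the next one. Hence $|f(\gamma)|\le\exp(-\omega(2^{k_{s_0}})/20)$. Letting $s_0\to\infty$ gives $f(\gamma)=0$.
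\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
a) Suppose that the tail $\tau$ on $\RL$ is not admissible. By Lemma~\ref{lem:RL} and \eqref{eq:TV}, we have $\PP_F(N\ge n)\le\tau(n)\to0$ for every $F\in\D$. So each $\bar S(z,\cdot)$ is continuous in total variation on $\D$. Moreover, Lemma~\ref{lem:qa} applies to the difference of the scores of two forecasts, along any segment in $\D$.

Moving $a$ if necessary, assume that $\Lambda(a)=\min_{[a,x]}\Lambda$. Choose $x'>x$ such that $\lambda^*:=\min_{[x,x']}\Lambda>\Lambda(a)$. Fix $s\in(\Lambda(a),\lambda^*)$, and let $t$ be the largest point of $(a,x)$ with $\Lambda(t)=s$. Then $\Lambda>s$ on $(t,x]$. For $0\le u\le v\le c\le1$, consider
\[
F_{u,v,c}:=u\,\delta_a+(v-u)\delta_t+(c-v)\delta_x+(1-c)\delta_{x'} .
\]
Let $0<u<\Lambda(a)$ and $s<c<1$. For small $\eta>0$, the following distributions belong to $\RL$ and have the stated values:
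\[
T_\Lambda(F_{u,s+\eta,c})=t,\qquad
T_\Lambda(F_{u,s-\eta,c})=\begin{cases}x&\text{if }\Lambda(x)<c<1,\\ x'&\text{if }s<c<\lambda^*.\end{cases}
\]
In each case the distribution function is strictly below $\Lambda$ before the stated point and strictly above it at that point. Letting $\eta\downarrow0$, we see that both competing forecasts are optimal under $F_{u,s,c}$. Therefore
\begin{align*}
\bar S(t,F_{u,s,c})&=\bar S(x,F_{u,s,c})&&\text{for }\Lambda(x)<c<1,\\
\bar S(t,F_{u,s,c})&=\bar S(x',F_{u,s,c})&&\text{for }s<c<\lambda^* .
\end{align*}

We now use Lemma~\ref{lem:qa} three times. Applied in the variable $c$, it extends both identities to all $c\in[s,1]$. So the forecasts $x$ and $x'$ have the same expected score under $F_{u,s,c}$ whenever $0<u<\Lambda(a)$. Applied in the variable $u\in[0,s]$, it extends this equality to $u=s$. That is,
\begin{equation}\label{eq:tie}
\bar S(x,G_s)=\bar S(x',G_s),\qquad G_s:=s\,\delta_a+(c-s)\delta_x+(1-c)\delta_{x'} .
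\end{equation}
The point $t$ no longer appears. Fix $c\in(\Lambda(x),1)$. Then \eqref{eq:tie} holds for every $s\in(\Lambda(a),\lambda^*)$, and the lemma, applied in the variable $s\in[0,c]$, extends it to $s=0$. But $G_0\in\RL$ and $T_\Lambda(G_0)=x$. This contradicts strict consistency.

\smallskip
b) Suppose that the tail on $\D[0,1]$ is not admissible. Fix $x\in(0,1)$, and let $Z$ be a bounded statistic with $\E_FZ=0$ whenever $F\in\D[0,1]$ and $T_{ES}(F)=x$. We claim that $\E_{\delta_1}Z=0$.

Let $F_p:=(1-p)\delta_x+p\,\delta_1$. For $p<1-\lambda$, the $\lambda$-quantile of $F_p$ is $x$ and there is no mass below $x$. By \eqref{eq:ES}, $T_{ES}(F_p)=x$. So $\E_{F_p}Z$ vanishes on $[0,1-\lambda)$, and Lemma~\ref{lem:qa} proves the claim.

The same conclusion holds without using a flat piece of the functional, as follows. Let $F\in\D[0,1]$ have $T_{ES}(F)>x$, and let $q$ be a $\lambda$-quantile of $F$. Since $\psi_F(x)\le x<\psi_F(q)\le q$, there is $z\in[x,q)$ with $\psi_F(z)=x$. Put $w:=\lambda(z-x)/z\in[0,\lambda)$ and $G:=w\delta_0+(1-w)\delta_z$, so that $\psi_G(z)=x$. Then $\psi_{(1-p)G+pF}(z)=x$ for all $p$. For small $p$, the point $z$ is the $\lambda$-quantile of this mixture, so the mixture has $T_{ES}=x$. Lemma~\ref{lem:qa} gives $\E_FZ=0$. Thus $\E_FZ$ vanishes on all of $\{T_{ES}\ge x\}$.

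For a calibration function, take $Z=l(x)$. We get $\bar l(x,\delta_1)=0$ although $T_{ES}(\delta_1)=1\ne x$, a contradiction. For a score, take $Z=\partial_xS(x)$. Its expectation is $\partial_x\bar S(x,F)$, which vanishes when $T_{ES}(F)=x$. We get $\partial_x\bar S(x,\delta_1)=0$ for all $x\in(0,1)$. So $\bar S(\cdot,\delta_1)$ is constant on $[0,1]$, which contradicts strict consistency.
\end{proof}

Theorems~\ref{thm:main} and \ref{thm:sharp} together give the exact threshold.

\begin{corollary}\label{cor:exact}
Let $\Lambda(a)<\Lambda(x)$ for some $a<x$. For an independent window $N$, the following are equivalent:
\begin{itemize}
\item[i)] $\sum_{n\ge1}n^{-3/2}\sqrt{-\log\PP(N\ge n)}<\infty$;
\item[ii)] every robust functional, on every class, has a bounded strictly consistent score on $N$;
\item[iii)] $\Lambda VaR$, on $\RL$, has a bounded strictly consistent score on $N$;
\item[iv)] $ES$, on $\D[0,1]$, has a bounded calibration function on $N$.
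\end{itemize}
\end{corollary}

\begin{remark}
A restriction on the size of the score is needed for the length of the window to matter. If the $h_n$ satisfy \eqref{eq:norm}, formula \eqref{eq:roulette} defines an integrable statistic with the same expectation on any unbounded independent window. A shorter window is then paid for by larger and larger scores.

The mean length is not the right measure either. An admissible window remains admissible if, with probability $1-\varepsilon$, we replace it by $1$. So $\E N$ can be arbitrarily close to $1$, at the cost of a smaller expected penalty for wrong forecasts.
\end{remark}

\section{Consistency}\label{sec:con}

\citet{Davis} argues that a backtest should not rely on a fixed model, since the conditional distribution of returns changes from day to day. In his setting, consistency is a law of large numbers for the calibration function. We show that the calibration function of Theorem~\ref{thm:main} obeys such a law, up to the drift of the distribution inside a window.

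Let $(Y_k)_{k\ge1}$ be any real process adapted to a filtration $(\mathcal F_k)$. Let $F_k$ be the conditional distribution of $Y_k$ given $\mathcal F_{k-1}$. Let $N_1,N_2,\dots$ be independent copies of an admissible independent window $N$, independent of $\mathcal F_\infty$. Put $\sigma_0:=0$ and $\sigma_i:=N_1+\dots+N_i$. The $i$-th window consists of the days $\sigma_{i-1}<k\le\sigma_i$.

We denote by $\mathcal G_i$ the information available at the end of the $i$-th window, namely $N_1,\dots,N_i$ and $\mathcal F_{\sigma_i}$. The forecast $x_i$ is $\mathcal G_{i-1}$-measurable. Its target is $T(G_i)$, where $G_i:=F_{\sigma_{i-1}+1}$. The drift is measured by
\[
\Delta_i:=\E\Big[\sum_{\sigma_{i-1}<k\le\sigma_i}\|F_k-G_i\|\;\Big|\;\mathcal G_{i-1}\Big].
\]
For example, if $\|F_{k+1}-F_k\|\le\delta$ for all $k$, then $\Delta_i\le\delta\,\E[N(N-1)]/2$.

\begin{theorem}\label{thm:davis}
Let $T$ be robust on $\M$, and let $l$ be its calibration function from Proposition~\ref{prop:interval}. Let $L_i$ be the value of $l(x_i)$ on the $i$-th window. For every data process, every $n$ and every $\varepsilon>0$,
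\[
\Big|\frac1n\sum_{i=1}^n\big(L_i-\bar l(x_i,G_i)\big)\Big|\le\varepsilon+\frac2n\sum_{i=1}^n\Delta_i
\]
with probability at least $1-2e^{-n\varepsilon^2/2}$. In particular, if $G_i\in\M$, $x_i=T(G_i)$ for all $i$, and $\frac1n\sum_{i\le n}\Delta_i\to0$ a.s., then $\frac1n\sum_{i\le n}L_i\to0$ a.s.
\end{theorem}

\begin{proof}
Condition on $\mathcal G_{i-1}$ and on $N_i=m$, and number the days of the window $1,\dots,m$. Then $L_i=z(Y_1,\dots,Y_m)$ for a function $z$ with $|z|\le1$. Let $z_k(y_1,\dots,y_k)$ be the integral of $z$ over its last $m-k$ arguments with respect to $G_i$. Thus $z_m=z$ and $z_0=\int z\,dG_i^{\otimes m}$.

Given the past, the expectation of $z_k(Y_1,\dots,Y_k)-z_{k-1}(Y_1,\dots,Y_{k-1})$ is
\[
\int z_k(Y_1,\dots,Y_{k-1},y)\,d(F_k-G_i)(y),
\]
which is at most $2\|F_k-G_i\|$ in absolute value. Summing over $k$ and averaging over $N_i$, we obtain
\[
\big|\E[L_i\mid\mathcal G_{i-1}]-\bar l(x_i,G_i)\big|\le2\Delta_i .
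\]
The variables $L_i-\E[L_i\mid\mathcal G_{i-1}]$ are martingale differences, and $|L_i|\le1$. The Azuma--Hoeffding inequality gives the bound. The last statement follows from $\bar l(T(G_i),G_i)=0$ and the Borel--Cantelli lemma.
\end{proof}

The same bound holds for the score $S$, with the same proof. If the data are i.i.d.\ with distribution $F\in\M$ and the forecast is a constant $x\ne T(F)$, the average of the $L_i$ converges a.s.\ to a non-zero limit with the sign of $x-T(F)$.

\begin{remark}
The drift cannot be ignored for a general robust functional. Let $T(F)=T(G)=x$, and suppose that a bounded statistic $l(x)$ on an independent window has mean zero whenever the observations are independent and each has distribution $F$ or $G$. Averaging over these choices gives $\bar l(x,\frac12F+\frac12G)=0$. So a calibration function that is exact under arbitrary daily changes forces $T(\frac12F+\frac12G)=x$, whenever this mixture lies in $\M$. This is the convexity condition that the window was introduced to avoid.
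\end{remark}

\section{Conclusions}

When a forecast is evaluated on an admissible window of i.i.d.\ observations, robustness is equivalent to the existence of a bounded, continuous, order-sensitive score, and to that of a bounded, continuous, oriented calibration function. The window can be fixed once for all risk measures, and its tail can be almost exponential. Condition \eqref{eq:intro} says exactly how close to exponential it can be.

For $\Lambda VaR$ with a continuous $\Lambda$, this gives a complete answer, for bounded scores on a window, to the question of going beyond a single crossing. The measure is elicitable on the class $\RL$ of its continuity points and on no class that strictly contains it. One observation suffices if $\Lambda$ is non-increasing. Otherwise the window must have an admissible tail, so that neither a fixed number of observations nor a geometric number is enough.

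Two limitations should be kept in mind. Our scores come from a countable covering, and we give no lower bound on the expected penalty of a wrong forecast, which may be very small. We therefore make no claim about their power in samples of realistic size. Also, the lower bound for $ES$ assumes that the score has a bounded derivative in the forecast, and we do not know whether this assumption can be removed. The trade-off between the tail of the window and the size of the penalty seems to us the natural next question.

\end{document}
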